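# An Instance-Optimal No-Free-Lunch Theorem for Privacy, Utility and Efficiency in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning (FL) system can protect its clients by distorting their messages, which costs *utility*, or by hiding them with keys and shares, which costs *efficiency*. The No-Free-Lunch (NFL) theorem of Zhang, Kang, Chen, Fan and Yang relates these costs to Bayesian *privacy* leakage. It makes two assumptions on the protection mechanism, and its constants depend on that mechanism. For independent clients, we prove an NFL theorem that needs neither assumption, holds for every multi-round protocol and every utility function, and has mechanism-independent constants. For federated averaging we determine the optimal three-way trade-off for every square-integrable prior, in every dimension. It is a trimmed quantization error of the prior, up to a factor $2+\delta$ in utility loss and $O(\log(1/\delta))$ secret bits per client. The factor $2$ cannot be lowered. We apply the results to *Randomization*, *Secret Sharing* and *Compression*.

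## 1 Introduction

In federated learning, clients train a common model while their data stay local. Their messages can still reveal the data, so the messages are perturbed, compressed, encrypted or secret-shared. Each remedy has a price.

Zhang et al. [1, Theorem 4.6], building on [2], expressed this price as

$$\epsilon_p+\frac{C_d}{2}\epsilon_u+\frac{C_x}{2}\epsilon_e\ge C_1. \tag{1}$$

Here $\epsilon_p$, $\epsilon_u$ and $\epsilon_e$ are the privacy leakage, utility loss and efficiency reduction, and $C_1\le\sqrt{\ln 2}$ is the leakage without protection. This result has three limitations.

First, it assumes that the mechanism rarely outputs a near-optimal model and that the mechanism raises the communication cost [1, Assumptions 4.1 and 4.2]. As its authors note, secret sharing is covered by neither assumption. Second, $C_d$ and $C_x$ depend on the mechanism, so (1) does not exclude a sequence of mechanisms along which all three quantities vanish. Both constants also contain a factor $e^{2\xi}-1$, where $\xi$ bounds the absolute log-ratio of posterior to prior. This factor is infinite as soon as a message can rule out a dataset. Third, (1) does not identify the best attainable trade-off.

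We therefore ask: *for a given learning problem, what is the best trade-off that any protocol can reach?* Our contributions are the following.

- We prove an NFL theorem for all protocols and all utility functions (**Theorem 4.4**). It has the linear shape of (1), with coefficients that do not depend on the protocol or on $\xi$. Its nonlinear form is attained with equality.
- For federated averaging, we prove matching lower and upper bounds for each individual prior (**Theorem 4.7**). This solves, up to universal constants, the problem of minimizing utility loss under privacy and efficiency budgets formulated in [1, Section 3.5].
- For lossless aggregation of uniform $b$-bit models with leakage $\chi$, we show that $\min\{b,2\log(1/\chi)\}\pm3$ secret bits per client are necessary and sufficient (**Theorem 5.2**). An efficiency lower bound for secret sharing was left open in [1].

Our setting differs from that of (1) in three ways. The clients' data are independent. The adversary uses the exact posterior of the protocol under attack, whereas the proof of (1) applies one posterior kernel to protected and unprotected messages alike. The abstract cost function of [1] is replaced by a count of bits. Our theorems thus remove the hypotheses on the mechanism, but do not contain (1) as a formal special case.

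## 2 Related Work

We first discuss mechanisms that use secret resources, and then trade-off theorems.

### 2.1 Protection Mechanisms with Secret Resources

Yamamoto [6] studied lossy encryption with a limited key rate. Schieler and Cuff [7] showed that a very short key can force maximal distortion on an eavesdropper. Key lengths with a term $2\log(1/\epsilon)$ are familiar from entropic security [8] and maximal correlation secrecy [9], which concern lossless encryption under other secrecy measures. Our upper bound combines a one-time pad with the decoy idea of honey encryption [10].

For secure summation, Chou, Kliewer and Yener [11] trade leakage against communication and randomness, and Sun [12] treats interactive protocols. Chen et al. [13] give rate-distortion lower bounds for secure aggregation. These works use other privacy criteria than the one studied here.

### 2.2 Privacy-Utility-Efficiency Trade-off

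Chen, Kairouz and Özgür [14] determine minimax trade-offs among communication, accuracy and local differential privacy. For Bayesian privacy leakage, the follow-up works [3, 4] add upper bounds to the framework of [1, 2], and [5] considers a generalized Jensen–Shannon divergence. Their leakage bounds still pass through $\xi$ and the total variation distortion of a given mechanism. We know of no earlier characterization of the optimum over all protocols.

Our answer is stated in terms of trimmed $k$-means [15]. The lower bound uses the rectangle property of protocols [16], and ends with filtering and rounding in the style of Lin and Vitter [17]. The new step is to extract a fractional clustering from a bound on the averaged posterior.

## 3 A Framework for General Federated Protocols

This section defines protocols, the three quantities, and the protector's optimization problem.

### 3.1 Notations

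We write $\log$ for the base-two logarithm. The Jensen–Shannon divergence $\mathrm{JS}$ is in nats, and $\mathrm{js}(x,y)$ is its value on Bernoulli laws with means $x$ and $y$. All spaces are standard Borel. We put $c_0=\sqrt{(\ln2)/2}$.

| Notation | Meaning |
|---|---|
| $D_k$, $\pi_k$ | Data of client $k\in[K]$, and its prior |
| $D_{-k}$ | Data of the other clients |
| $\Pi$, $V$ | Full transcript, and the server's view |
| $Z_k$ | Secret traffic of client $k$ |
| $W$ | Protected federated model |

### 3.2 Protection and Privacy Attacking Mechanisms

**Definition 3.1 (Protocol).** The parties are $K$ clients, a server, and any number of helpers, such as key holders. The data $D_k\sim\pi_k$ and the parties' random coins are mutually independent. The parties exchange finitely many messages, each computed from what its sender knows. Keys and public coins are sent as messages too.

The transcript $\Pi$ consists of all messages and the coins of the non-clients. The model $W$ is any function of $\Pi$, so utility is evaluated after decryption, as in [1]. Delivery of the finished model is not part of the protocol.

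The view $V$ consists of the server's coins and the messages it sees. The *secret traffic* $Z_k$ is a binary string encoding all other messages that client $k$ sends or receives. Thus $(V,Z_k)$ determines all messages of client $k$. For each value of $V$, the possible values of $Z_k$ form a prefix-free set.

The server is semi-honest and computationally unbounded. It attacks by forming the posterior $\Pr(D_k\in\cdot\mid V)$ from all rounds.

### 3.3 Privacy Leakage, Utility Loss and Efficiency Reduction

Following [1], we average the posterior over the exposed information. When client $k$ holds the dataset $d$, this gives the belief

$$F^{\mathcal A}_{k,d}=\mathbb E\big[\Pr(D_k\in\cdot\mid V)\,\big|\,D_k=d\big].$$

Without the conditioning on $d$, this average would always equal the prior.

**Definition 3.2 (Bayesian Privacy Leakage).** Fix $q\in[2,\infty]$. The leakage $\epsilon_{p,k}$ is the $L^q(\pi_k)$ norm of $d\mapsto\sqrt{\mathrm{JS}(F^{\mathcal A}_{k,d}\|\pi_k)}$, and $\epsilon_p=\frac1K\sum_k\epsilon_{p,k}$.

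The choice $q=\infty$ gives the worst case over datasets, and $q=2$ gives the root mean square. All results hold for each $q$. We put $\kappa=(1+2/q)^{-1}\in[1/2,1]$.

**Definition 3.3 (Utility Loss).** Let $U(w;\mathbf d)$ be a measurable utility function, where $\mathbf d=(d_1,\dots,d_K)$. Unprotected training at convergence attains its maximum over $w$. Put

$$\Lambda(w;\mathbf d)=\max_{w'}U(w';\mathbf d)-U(w;\mathbf d),\qquad \epsilon_u=\mathbb E\,\Lambda(W;\mathbf D).$$

**Definition 3.4 (Efficiency Reduction).** Put $\epsilon_{e,k}=\mathbb E|Z_k|$ and $\epsilon_e=\frac1K\sum_k\epsilon_{e,k}$. These vanish for unprotected training. Client $k$ has integer *budget* $\ell_k$ if $|Z_k|\le\ell_k$ always.

**Remark.** A theorem about all protocols must put a separate price on secret bits. Otherwise the clients could redirect their unprotected messages to a helper, at no cost of any kind. Leaving exposed bits free only strengthens our lower bounds. Lemma 4.6 and Theorem 5.3 account for exposed uploads as well.

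### 3.4 The Goal of the Protector

Given privacy budgets $\chi_k\ge0$ and bit budgets $\ell_k\ge0$, the protector seeks

$$\epsilon_u^*=\inf\big\{\epsilon_u:\ \epsilon_{p,k}\le\chi_k\text{ and }|Z_k|\le\ell_k\text{ for all }k\big\}, \tag{2}$$

where the infimum is over all protocols.

## 4 No Free Lunch Theorems for General Protocols

We first treat arbitrary utilities, and then solve (2) for federated averaging. The proofs are in Appendices A–C.

### 4.1 Trade-off for Arbitrary Utility Functions

The first lemma shows that only a client's own messages carry information about its data.

**Lemma 4.1.** Given $\Pi$, the data $D_1,\dots,D_K$ are independent. Given $(V,Z_k)$, the data $D_k$ are independent of $(\Pi,D_{-k})$.

Let $D_k'$ be a conditionally independent copy of $D_k$ given $V$, and let $\nu_k$ be the law of $(D_k,D_k')$. Small leakage forces $\nu_k$ to resemble $\pi_k^{\otimes2}$.

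**Lemma 4.2.** We have $\mathrm{JS}(\nu_k\|\pi_k^{\otimes2})\le\epsilon_{p,k}^2$. If $0\le\psi(d,d')\le a(d)\le1$ and $T=\mathbb E\,a(D_k)>0$, then

$$\sqrt{\nu_k(\psi)}\le\sqrt{\pi_k^{\otimes2}(\psi)}+c_0^{-1}\epsilon_{p,k}\,T^{1/2-1/q}.$$

Fix any $\Delta>0$. Let $G_k$ be the set of pairs $(d,d')$ for which some $w$ and $d_{-k}$ satisfy both $\Lambda(w;d,d_{-k})<\Delta$ and $\Lambda(w;d',d_{-k})<\Delta$. This set is analytic, hence universally measurable. Put

$$\alpha_k=\pi_k^{\otimes2}(G_k),\qquad s=1-\epsilon_u/\Delta.$$

The number $\alpha_k$ is the probability that two independent datasets share a good model. It depends only on the learning problem and on $\Delta$. The next lemma shows that an accurate protocol with few secret bits makes such pairs likely under posterior resampling.

**Lemma 4.3.** Let $Y$ be a random variable and $Z$ a string that is prefix-free given $Y$. Suppose that $D_k$ is independent of $(W,D_{-k})$ given $(Y,Z)$, and that $s>0$. A conditionally independent copy $D_k'$ of $D_k$ given $Y$ satisfies

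$$\Pr\big((D_k,D_k')\in G_k\big)\ge s^2\,2^{-\mathbb E|Z|/s}.$$

If $|Z|\le\ell$ always, the probability is also at least $s^22^{-\ell}$.

Together these lemmas give our first theorem.

**Theorem 4.4 (NFL for all protocols).** For every $\Delta>0$, every protocol satisfies

$$\epsilon_p+\frac{c_0}{\Delta}\,\epsilon_u+c_0^3\,\epsilon_e\ \ge\ c_0\Big(1-\frac1K\sum_{k=1}^K\sqrt{\alpha_k}\Big). \tag{3}$$

More precisely, suppose $s>0$. Let $\beta_k=s^22^{-\epsilon_{e,k}/s}$, or let $\beta_k=s^22^{-\ell_k}$ if client $k$ has budget $\ell_k$. Whenever $\beta_k\ge\alpha_k$,

$$\epsilon_{p,k}^2\ge\mathrm{js}(\beta_k,\alpha_k). \tag{4}$$

There is a one-client problem on which the budget form of (4) is attained with equality for every $s\in(0,1]$ and every integer budget.

**Remark.** Since $c_0\ge C_1/\sqrt2$, the right side of (3) is at least $(1-o(1))C_1/\sqrt2$ as the $\alpha_k$ tend to zero. When $\alpha_k=\epsilon_u=\epsilon_e=0$, inequality (4) gives the largest possible leakage, $\sqrt{\ln2}$.

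### 4.2 Optimal Trade-off for Federated Averaging

Client $k$ now has a local model $X_k=X_k(D_k)\in\mathbb R^m$ with $\mathbb E\|X_k\|^2<\infty$, and

$$\Lambda(w;\mathbf D)=\Big\|w-\frac1K\sum_kX_k\Big\|^2.$$

**Definition 4.1 (Trade-off Function).** The trimmed quantization error is

$$Q_k(n,\theta)=\inf_{\mathcal C,a}\ \mathbb E\big[(1-a(D_k))\operatorname{dist}(X_k,\mathcal C)^2\big].$$

Here $\mathcal C\subset\mathbb R^m$ has at most $n$ points, and $a$ takes values in $[0,1]$ with $\mathbb E\,a(D_k)\le\theta$. The trade-off function is

$$\Phi_k(\ell,\chi)=Q_k\big(2^\ell,\ (2^\ell\chi^2)^\kappa\big).$$

For worst-case leakage, $\Phi_k$ is the error of the best $2^\ell$-point quantizer that may ignore a fraction $2^\ell\chi^2$ of the prior. For integers $t\ge1$, put

$$A_t=\frac{2(1+3\cdot2^{-t})}{(1-2^{-t})^2}.$$

Then $A_1=20$, $A_4<2.71$, and $A_t=2+O(2^{-t})$.

The next lemma turns any private protocol into a quantizer.

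**Lemma 4.5.** If $|Z_k|\le\ell$ and $\epsilon_{p,k}\le\chi$, then every function $\hat X_k$ of $(V,Z_k)$ satisfies

$$\Phi_k(\ell+4t+4,\chi)\le A_t\,\mathbb E\|X_k-\hat X_k\|^2.$$

Conversely, any quantizer gives a private protocol.

**Lemma 4.6.** Let $\ell\ge1$ and $\eta>0$. With one upload and an $\ell$-bit key, client $k$ can achieve $\epsilon_{p,k}\le\chi$ while the key holder obtains $\hat X_k$ with

$$\mathbb E\|X_k-\hat X_k\|^2\le\Phi_k(\ell-1,\chi)+\eta.$$

If $X_k$ takes at most $2^b$ values, then with public coins the upload needs fewer than $b+2\ell$ bits.

We can now state the main result.

**Theorem 4.7 (Instance-optimal NFL).** For all $K$, $m$, priors and budgets, and every integer $t\ge1$,

$$\frac1{A_tK^2}\sum_{k=1}^K\Phi_k(\ell_k+4t+4,\chi_k)\ \le\ \epsilon_u^*\ \le\ \frac1{K^2}\sum_{k=1}^K\Phi_k(\ell_k-1,\chi_k), \tag{5}$$

where the upper bound requires all $\ell_k\ge1$. The lower bound becomes false if $A_t$ is replaced by a constant below $2$, whatever constant replaces $4t+4$.

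Thus interaction and correlated keys improve on a one-round protocol by at most a constant factor and a constant number of bits. If $\Lambda$ lies between two constant multiples of the squared distance, (5) holds with those two constants as extra factors.

**Remark.** The mechanism of Lemma 4.6 leaves the server with a list that may contain $X_k$. Small Bayesian privacy leakage is therefore weaker than cryptographic secrecy, and the upper bound marks the limit of what can be proved for this measure. By convexity of $\mathrm{JS}$, our lower bounds also hold if the divergence is taken before averaging the posterior.

## 5 Applications

We apply the theorems to three families of mechanisms. The proofs are in Appendix D.

### 5.1 Randomization Mechanism

Randomization is analyzed in [1] for Gaussian models, where the exact posterior has $\xi=\infty$. The following bound covers every noise distribution, with or without keys.

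**Theorem 5.1.** Consider federated averaging with $X_k\sim\mathcal N(0,I_m)$ and common budgets $\ell$ and $\chi>0$. If $\epsilon_u\le um/K$ with $u>0$, then

$$\ell\ge\min\Big\{\frac m2\log\frac1{218u},\ 2\log\frac1\chi\Big\}-10.$$

Sending nothing achieves $u=1$. A mechanism without keys and with $\chi\le1/32$ must have $u\ge2^{-20/m}/218$.

### 5.2 Secret Sharing Mechanism

Secret sharing has zero utility loss, so (1) does not apply to it.

**Theorem 5.2.** Consider federated averaging with each $X_k$ uniform on $2^b$ points. Let $0<\chi<1$ and $\ell^*=\min\{b,2\log(1/\chi)\}$. Every protocol with $\epsilon_u=0$ and $\epsilon_{p,k}\le\chi$ has $\epsilon_{e,k}\ge\ell^*-3$. Some protocol with $\epsilon_u=0$ has $\epsilon_{p,k}\le\chi$ and $|Z_k|\le\ell^*+2$ for all $k$.

### 5.3 Compression Mechanism

Compression saves exposed bits, and the savings could pay for keys. Suppose that, as in [1], the server sees everything the clients send, so that $Z_k$ consists of received bits only. Let $M_k$ be the self-delimiting upload of client $k$, and let the unprotected upload have $b$ bits. The net overhead

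$$\tilde\epsilon_e=\frac1K\sum_k\big(\mathbb E|M_k|+\mathbb E|Z_k|-b\big)$$

may be negative.

**Theorem 5.3.** For any utility function and any $\Delta$ with $\alpha_k\le2^{-b}$ for all $k$,

$$\epsilon_p+\frac{c_0+c_0^3(b+3)}{\Delta}\,\epsilon_u+c_0^3\,\tilde\epsilon_e\ge c_0\big(1-2^{-b/2}\big).$$

The hypothesis holds in the setting of Theorem 5.2 for all small $\Delta$.

## 6 Conclusion and Future Work

We proved an NFL theorem that holds uniformly over federated protocols. For federated averaging, one explicit function of the prior describes the optimal trade-off among privacy, utility and efficiency.

Several questions remain. Theorem 4.7 concerns hard bit budgets, and we have no matching result for expected length under general priors. Its upper bound uses a key holder other than the server, and the optimum may be larger if the server must learn the model. Dependent clients need a new argument, since shared data can serve as a free key.

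## Appendix A. Lower Bounds for Arbitrary Utility Functions

We first prove a standard comparison with $H^2(P,P')=\int(\sqrt p-\sqrt{p'})^2$.

**Lemma A.1.** $c_0^2H^2\le\mathrm{JS}\le\frac12H^2\le\mathrm{TV}$.

*Proof.* Write the two densities as $(1\pm u)\bar p$. The integrands of $\mathrm{JS}$ and $\frac12H^2$ are $\bar p$ times, respectively,

$$g(u)=\tfrac12\big[(1+u)\ln(1+u)+(1-u)\ln(1-u)\big]=\sum_{i\ge1}a_iu^{2i}$$

and $1-\sqrt{1-u^2}=\sum_{i\ge1}b_iu^{2i}$. Here $a_i=1/(2i(2i-1))$, and the ratio $b_i/a_i=2i\binom{2i}i4^{-i}$ increases from $1$. This gives $\mathrm{JS}\le\frac12H^2$.

The coefficients $a_i-b_i\ln2$ sum to zero and change sign once, from positive to negative. Since $u^{2i}$ is nonincreasing in $i$, their series is nonnegative. This gives the first inequality. The last follows from $(\sqrt p-\sqrt{p'})^2\le|p-p'|$. ∎

**Proof of Lemma 4.1.** Let $S_k$ consist of $D_k$ and the coins of client $k$. Condition on the non-clients' coins, and reveal the messages one at a time. We claim that the conditional law of $(S_1,\dots,S_K)$ is always a product, whose $k$th factor depends only on the messages client $k$ has sent or received.

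This holds initially. A non-client's message is determined by what has been revealed, so it changes nothing. A message of client $k$ is a function of $S_k$ and the messages that client has already seen, so it conditions only the $k$th factor. This proves the claim. Both assertions follow, because $(V,Z_k)$ is a function of $\Pi$ that determines the messages of client $k$. ∎

**Proof of Lemma 4.2.** Drop the index $k$. Under $\nu$, the first coordinate has law $\pi$ and the second has conditional law $F^{\mathcal A}_d$. Hence $\mathrm{JS}(\nu\|\pi^{\otimes2})=\mathbb E\,\mathrm{JS}(F^{\mathcal A}_D\|\pi)$, which is at most $\epsilon_p^2$ because $q\ge2$.

Apply the $L^2$ triangle inequality to the square-root densities multiplied by $\sqrt\psi$. This gives

$$\sqrt{\nu(\psi)}\le\sqrt{\pi^{\otimes2}(\psi)}+\sqrt{\mathbb E\big[a(D)H^2(F^{\mathcal A}_D,\pi)\big]}.$$

By Lemma A.1, Hölder's inequality and $0\le a\le1$, the last expectation is at most $c_0^{-2}\epsilon_p^2T^{1-2/q}$. ∎

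**Proof of Lemma 4.3.** Let $\mathcal E=\{\Lambda(W;\mathbf D)<\Delta\}$ and $\sigma=\Pr(\mathcal E)$. Markov's inequality gives $\sigma\ge s$. Let $\mu_{y,z}$ be the law of $D_k$ given $(Y,Z)=(y,z)$.

For each $(w,d_{-k})$, the set $B=\{d:\Lambda(w;d,d_{-k})<\Delta\}$ satisfies $B\times B\subset G_k$. Thus $\mu_{y,z}(B)\le\sqrt{\mu_{y,z}^{\otimes2}(G_k)}$. By conditional independence we may average over $(W,D_{-k})$, which gives $\Pr(\mathcal E\mid y,z)^2\le\mu_{y,z}^{\otimes2}(G_k)$.

Draw a conditionally independent copy $(D_k',Z')$ of $(D_k,Z)$ given $Y$, and keep only the event $Z=Z'$. With $p(y,z)=\Pr(\mathcal E,Z=z\mid Y=y)$, we obtain

$$\Pr\big((D_k,D_k')\in G_k\big)\ge\mathbb E\sum_zp(Y,z)^2=\sigma\,\mathbb E[p(Y,Z)\mid\mathcal E].$$

Kraft's inequality gives $\mathbb E[2^{-|Z|}/p(Y,Z)\mid\mathcal E]\le1/\sigma$. Applying Jensen's inequality twice,

$$\log\mathbb E[p\mid\mathcal E]\ge\mathbb E[\log p\mid\mathcal E]\ge\log\sigma-\mathbb E[|Z|\mid\mathcal E].$$

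The probability is therefore at least $\sigma^22^{-\mathbb E[|Z|\mid\mathcal E]}$. The conditional mean length is at most $\mathbb E|Z|/s$, and at most $\ell$ under a budget. ∎

**Proof of Theorem 4.4.** Lemmas 4.1 and 4.3, with $(Y,Z)=(V,Z_k)$, give $\nu_k(G_k)\ge\beta_k$. Lemma 4.2 and data processing give $\epsilon_{p,k}^2\ge\mathrm{js}(\nu_k(G_k),\alpha_k)$. The function $\mathrm{js}(\cdot,\alpha_k)$ is convex with its minimum at $\alpha_k$, so (4) follows.

By (4), Lemma A.1 and $2^{-x}\ge1-x\ln2$,

$$\epsilon_{p,k}\ge c_0\big(s\,2^{-\epsilon_{e,k}/(2s)}-\sqrt{\alpha_k}\big)\ge c_0\big(s-c_0^2\epsilon_{e,k}-\sqrt{\alpha_k}\big).$$

The first inequality is trivial if $\beta_k<\alpha_k$, and the final bound is trivial if $s\le0$. Averaging over $k$ gives (3).

For equality, let $D$ be uniform on $[0,1]$ and $\Lambda(w;d)=\Delta\mathbf 1\{w\ne d\}$, so that $\alpha=0$. The client uploads $L=2^\ell$ numbers $Y_1,\dots,Y_L$, and a uniform key selects one position. That position holds $D$ with probability $s$, and a fresh uniform number otherwise. All other positions hold fresh uniform numbers. The model is the selected entry, so $\epsilon_u=\Delta(1-s)$.

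The posterior is $(1-s)\pi+\frac sL\sum_j\delta_{Y_j}$. Given $D=d$, the mean of $\sum_j\delta_{Y_j}$ is $s\delta_d+(L-s)\pi$. Hence $F^{\mathcal A}_d=\beta\delta_d+(1-\beta)\pi$ with $\beta=s^2/L$. Its divergence from $\pi$ is $\mathrm{js}(\beta,0)$ for every $d$. ∎

## Appendix B. From Protocols to Quantizers and Back

We drop the index $k$ throughout this appendix.

**Proof of Lemma 4.5.** Put $\delta=2^{-t}$ and $L=2^\ell$, and write $\hat X=y(V,Z)$. For each value of $V$, the string $Z$ has at most $L$ values. We may assume that the mean squared error is finite. Suppose first that $X$ has finite support and $\chi>0$. Set

$$n=10L/\delta^3,\qquad\theta=(n\chi^2)^\kappa,\qquad\tau=\theta/n.$$

Since $1/\kappa=1+2/q$, we have $\chi\theta^{-1/q}=\sqrt\tau$.

*Step 1: weights.* Order the support as $x_1,x_2,\dots$ so that $e_i=\mathbb E[\|X-\hat X\|^2\mid X=x_i]$ is nondecreasing. Put $p_i=\Pr(X=x_i)$ and

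$$r_i^2=\frac{e_i}{1-\delta},\qquad R_i^2=\frac{2r_i^2}{1-\delta},\qquad B_i=\{j\le i:\|x_i-x_j\|\le R_i\}.$$

Write $\lambda(B)=\sum_{j\in B}\lambda_j$, and define successively

$$\lambda_i=\min\big\{p_i,\ \big(\tau-\lambda(B_i\setminus\{i\})\big)_+\big\}.$$

By construction,

$$\lambda_i>0\ \Rightarrow\ \lambda(B_i)\le\tau,\qquad\quad\lambda_i<p_i\ \Rightarrow\ \lambda(B_i)\ge\tau. \tag{6}$$

Let $T=\sum_i\lambda_i>0$ and $a_i=\lambda_i/p_i$.

*Step 2: the total weight is at most $\theta$.* Write $i\sim j$ if $\|x_i-x_j\|\le\max(R_i,R_j)$. For datasets with $X(d)=x_i$ and $X(d')=x_j$, put $\psi(d,d')=a_ia_j\mathbf 1\{i\sim j\}$. By (6),

$$\pi^{\otimes2}(\psi)\le2\sum_i\lambda_i\lambda(B_i)\le2\tau T. \tag{7}$$

To bound $\nu(\psi)$ from below, fix $(v,z)$ and define

$$\mu_i=a_i\Pr(X=x_i,Z=z\mid V=v)\,\mathbf 1\{\|x_i-y(v,z)\|\le r_i\},\qquad M(v,z)=\sum_i\mu_i.$$

Markov's inequality gives $\Pr(\|X-\hat X\|\le r_i\mid X=x_i)\ge\delta$. Hence $\mathbb E\sum_zM(V,z)\ge\delta T$.

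If $M(v,z)>0$, draw $i$ and $j$ independently from $\mu/M$. Let $u_i=(x_i-y(v,z))/r_i$, with $u_i=0$ if $r_i=0$. These vectors have norm at most $1$. The variable $1-\langle u_i,u_j\rangle$ is therefore nonnegative, and its mean is $1-\|\mathbb Eu_i\|^2\le1$. By Markov's inequality, $-\langle u_i,u_j\rangle\le\delta/(1-\delta)$ with probability at least $\delta$. On that event,

$$\|x_i-x_j\|^2\le r_i^2+r_j^2+\frac{2\delta}{1-\delta}r_ir_j\le\max(R_i,R_j)^2.$$

Thus $\sum_{i\sim j}\mu_i\mu_j\ge\delta M^2$.

Now draw a conditionally independent copy $(D',Z')$ of $(D,Z)$ given $V$, and keep only the event $Z=Z'$. By Cauchy–Schwarz,

$$\nu(\psi)\ge\delta\,\mathbb E\sum_zM(V,z)^2\ge\frac{\delta^3T^2}{L}=\frac{10T^2}{n}. \tag{8}$$

Insert (7) and (8) into Lemma 4.2, and divide by $\sqrt T$:

$$\sqrt{10T/n}\le\sqrt{2\tau}+c_0^{-1}\chi T^{-1/q}.$$

If $T>\theta$, the left side exceeds $\sqrt{10\tau}$, while the right side is at most $(\sqrt2+c_0^{-1})\sqrt\tau$. This is impossible, because $\sqrt2+c_0^{-1}<3.12<\sqrt{10}$. Hence $T\le\theta$.

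*Step 3: the codebook.* Trim the points with $\lambda_i=p_i$. Their total probability is at most $T\le\theta$. By (6), every remaining index has $\lambda(B_i)\ge\tau$.

Scan the remaining indices in increasing order. Select $x_i$ if $B_i$ is disjoint from the sets $B_j$ of all points selected earlier. At most $T/\tau\le n$ points are selected. If $x_i$ is not selected, then $B_i$ meets $B_j$ for some selected $j<i$. Every untrimmed $x_i$ is therefore within $2R_i$ of a selected point.

Add $\lceil n\ln(1/\delta)\rceil$ points whose indices are drawn independently from $\lambda/T$. For an untrimmed $i$, each draw lies in $B_i$ with probability at least $\tau/T\ge1/n$. So all draws miss $B_i$ with probability at most $\delta$. The resulting codebook $\mathcal C$ satisfies

$$\mathbb E\operatorname{dist}(x_i,\mathcal C)^2\le(1+3\delta)R_i^2=A_te_i.$$

Some realization of $\mathcal C$ thus has trimmed error at most $A_t\sum_ip_ie_i$. Its size is at most

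$$n+n\ln(1/\delta)+1\le n/\delta+1\le16L/\delta^4=2^{\ell+4t+4}.$$

Since also $\theta\le(2^{\ell+4t+4}\chi^2)^\kappa$, the lemma holds in this case.

*Step 4: the remaining cases.* If $\chi=0$, run the argument with a positive $\chi$ so small that $\theta<\min_ip_i$. Then no point is trimmed, as required.

For general $X$, choose finitely valued functions $X^{(j)}$ of $D$ that converge to $X$ in $L^2$. The leakage concerns $D$, so the finite case applies to each $X^{(j)}$. Replacing $X$ by $X^{(j)}$ changes each of $\sqrt{\Phi}$ and $\sqrt{\mathbb E\|X-\hat X\|^2}$ by at most $\|X-X^{(j)}\|_{L^2}$, by the triangle inequality. Let $j\to\infty$. ∎

**Proof of Lemma 4.6.** Put $n=2^{\ell-1}$. Choose $(\mathcal C,a)$ within $\eta$ of the infimum defining $\Phi(\ell-1,\chi)$. After replacing $a$ by $\mathbb E[a\mid X]$, we may assume that it is a function of $X$. Let $\theta=\mathbb Ea\le(n\chi^2)^\kappa$. If $\theta=0$, the client encrypts the index of its nearest codeword with a one-time pad, and we are done.

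Otherwise let $\rho=a\pi/\theta$, and let $\rho_X$ be the law of $X$ under $\rho$. Let $\pi_x$ be the prior conditioned on $X=x$. The client proceeds as follows.

1. Draw a list $Y_1,\dots,Y_n$ independently from $\rho_X$.
2. With probability $a(X)$, overwrite a uniformly chosen entry with $X$ and point to it. Otherwise point to the nearest codeword.
3. Upload the list and the pointer. The pointer has at most $2n=2^\ell$ values, and is encrypted with a one-time pad.

The key holder reads the indicated vector. Its mean squared error is $\mathbb E[(1-a)\operatorname{dist}(X,\mathcal C)^2]$.

*Leakage.* The encrypted pointer is independent of the data and the list. The list has law $\rho_X^{\otimes n}$ given that no entry is overwritten, and also given that entry $j$ is overwritten. These events have probabilities $1-\theta$ and $\theta/n$. The posterior is therefore $(1-a)\pi+\frac\theta n\sum_j\pi_{Y_j}$. Averaging given $D=d$, with $x=X(d)$, yields

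$$F^{\mathcal A}_d=\pi+\frac{\theta\,a(x)}{n}(\pi_x-\rho).$$

Lemma A.1 gives $\mathrm{JS}(F^{\mathcal A}_d\|\pi)\le\theta a(x)/n$. Since $\|\sqrt a\|_{L^q}\le\theta^{1/q}$, the squared leakage is at most $\theta^{1+2/q}/n\le\chi^2$.

*Upload length.* Suppose that $X$ has at most $2^b$ values. Divide the circle $\mathbb R/\mathbb Z$ into arcs of lengths $\rho_X(x)$, and let $\varphi$ map each arc to its value $x$. Take independent uniform public shifts $\zeta_1,\dots,\zeta_n$, and use the list $Y_j=\varphi(\omega+\zeta_j)$.

To point to a codeword, the client draws $\omega$ uniformly. To point to entry $j$, it draws $\omega+\zeta_j$ uniformly from the arc of $X$. In each case, after averaging over the data, $\omega$ is uniform and independent of the shifts. The posterior given $\omega$ and the shifts is thus the same function of the list as before. Given $D=d$, the list also has the same law as before, so the leakage is unchanged.

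For fixed shifts, the list changes at no more than $n2^b$ values of $\omega$. It can therefore be named with $b+\ell-1$ bits. The pointer adds $\ell$ bits. ∎

## Appendix C. Optimal Trade-off Between Privacy, Utility and Efficiency

**Proof of Theorem 4.7.**

*Lower bound.* The model $W$ is a function of $\Pi$, and the $X_k$ are independent given $\Pi$. Conditional variances add, so

$$\epsilon_u\ge\frac1{K^2}\sum_k\mathbb E\big\|X_k-\mathbb E[X_k\mid\Pi]\big\|^2.$$

By Lemma 4.1, $\mathbb E[X_k\mid\Pi]$ is a function of $(V,Z_k)$. Apply Lemma 4.5 to each term.

*Upper bound.* Run Lemma 4.6 independently for each client, with one helper holding all keys. By independence, the other clients' uploads do not change the posterior of $D_k$. The helper outputs

$$W=\frac1K\sum_k\big(\hat X_k-\mathbb E[\hat X_k-X_k]\big).$$

The errors are independent and centered, so $\epsilon_u\le K^{-2}\sum_k\mathbb E\|X_k-\hat X_k\|^2$. Let $\eta\to0$.

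*The factor 2.* Fix an integer $B\ge0$, and numbers $\rho\in(0,1)$ and $\sigma\in(\rho^2,1)$. Let $K=1$, and let $D=X$ be uniform on $\{\pm1\}^m$. With $g$ as in Lemma A.1, put $\ell=\lceil mg(\sigma)/\ln2\rceil$ and $L=2^\ell$.

The client forms $Y$ by flipping each coordinate of $X$ independently with probability $(1-\rho)/2$. It uploads $Y$ among $L-1$ independent uniform vectors, at the position given by a uniform key. The model is $\rho Y$, so $\epsilon_u=m(1-\rho^2)$.

The posterior is the average of the $L$ posteriors obtained by treating each entry as $Y$. Hence $F^{\mathcal A}_x$ has density $1+(h-1)/L$ with respect to $\pi$, where $h(x')=\prod_i(1+\rho^2x_ix_i')$. By symmetry, the leakage $\chi$ is the same for all $x$. Lemma A.1 and $(\sqrt{1+u}-1)^2\le\min(|u|,u^2)$ give

$$L\chi^2\le\frac1L+\mathbb E_\pi\big[h\min(1,h/L)\big].$$

Under the law $h\pi$, we have $\frac1m\ln h\to g(\rho^2)<g(\sigma)$ in probability as $m\to\infty$. Thus $L\chi^2\to0$, and the mass trimmed in $\Phi(\ell+B,\chi)$ tends to zero. Adding the origin to the codebook serves every trimmed point with squared error $m$, so

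$$\Phi(\ell+B,\chi)\ge Q(2^BL+1,0)-o(m).$$

Let $J$ be the index of any quantizer with $N=2^BL+1$ points. Put $\mu_i=\mathbb E[X_i\mid J]$ for each coordinate $i$, and $\bar\mu^2=\frac1m\sum_i\mathbb E\mu_i^2$. The quantizer's error is at least $m(1-\bar\mu^2)$. The coordinates are independent and $g(u)$ is convex in $u^2$, so

$$\ln N\ge I(X;J)\ge\sum_iI(X_i;J)=\sum_i\mathbb E\,g(\mu_i)\ge m\,g(\bar\mu).$$

Therefore $\bar\mu\le\sigma+o(1)$, and

$$\liminf_{m\to\infty}\frac{\Phi(\ell+B,\chi)}{\epsilon_u}\ge\frac{1-\sigma^2}{1-\rho^2}.$$

The right side tends to $2$ as $\sigma\downarrow\rho^2$ and then $\rho\uparrow1$. ∎

## Appendix D. Analysis for the Protection Mechanisms

**Proof of Theorem 5.1.** We may assume $\ell+10\le2\log(1/\chi)$. With $n=2^{\ell+8}$, the trimmed mass $(n\chi^2)^\kappa$ is then at most $1/2$.

A ball of radius $r$ has volume at most $(2\pi er^2/m)^{m/2}$, and hence Gaussian probability at most $(er^2/m)^{m/2}$. For $r^2=(m/e)(4n)^{-2/m}$, any $n$ such balls cover probability at most $1/4$. So $\Phi_k(\ell+8,\chi)\ge r^2/4$. Theorem 4.7 with $t=1$ gives $u\ge2^{-2(\ell+10)/m}/(80e)$. Rearrange, using $80e<218$. ∎

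**Proof of Theorem 5.2.** If $(d,d')\in G_k$, then $\|X_k(d)-X_k(d')\|<2K\sqrt\Delta$. For small $\Delta$ this forces $X_k(d)=X_k(d')$, so $\alpha_k=2^{-b}$. With $s=1$, inequality (4) and Lemma A.1 give

$$2^{-\epsilon_{e,k}/2}\le2^{-b/2}+\chi/c_0\le(1+c_0^{-1})\,2^{-\ell^*/2}.$$

The lower bound follows from $2\log(1+c_0^{-1})<3$.

For the upper bound, a $b$-bit one-time pad has zero leakage and zero error. Alternatively, run the mechanism of Lemma 4.6 with $a\equiv1$ and $\ell=\lceil2\log(1/\chi)\rceil+1$. It has zero error and leakage at most $\chi$. Use the cheaper of the two. ∎

**Proof of Theorem 5.3.** Let $Y$ consist of the data and coins of all parties other than client $k$. Then $Y$ is independent of $D_k$, and $(Y,M_k)$ determines $(W,D_{-k})$. If $s>0$, Lemma 4.3 with $Z=M_k$ gives $2^{-b}\ge\alpha_k\ge s^22^{-\mathbb E|M_k|/s}$. Since $2s\log(1/s)\le3(1-s)$,

$$\mathbb E|M_k|\ge sb-2s\log(1/s)\ge b-(b+3)\,\epsilon_u/\Delta.$$

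The final bound is trivial if $s\le0$. Hence $\epsilon_e\le\tilde\epsilon_e+(b+3)\epsilon_u/\Delta$. Substituting this into (3) completes the proof. ∎
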